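\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathbb E}
\newcommand{\TT}{\mathcal T}
\newcommand{\ii}{{\rm i}}
\newcommand{\ee}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}

\title{Thorin--Bondesson Theorems for Traces of Beta Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
We prove that the trace of a $\beta$-Hua--Pickrell (or $\beta$-Cauchy) ensemble is infinitely divisible for all numbers $N$ of particles, all $\beta>0$, and all admissible parameters. More precisely, it belongs to the Thorin class, and for symmetric weights it is the value at time one of a subordinated Brownian motion. This extends Grosswald's theorem on Student distributions, and it carries over to the limits for $N\to\infty$ which govern joint moments of characteristic polynomials. On the half line we show for all $N$ and $\beta>0$ that the trace of a $\beta$-ensemble with a hyperbolically completely monotone weight is a generalized gamma convolution. For $N=1$ this is the theorem of Thorin and Bondesson. Examples are the null distribution of the Lawley--Hotelling statistic and the Wigner time delay. Both results follow from theorems on the zeros of characteristic polynomials averaged with respect to complex weights.
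\end{abstract}

\section{Introduction}

A Brownian motion which is subordinated by a $1/2$-stable L\'evy process is a Cauchy process. Grosswald \cite{G} proved that every Student distribution arises at time one from such a subordination, and that it is therefore infinitely divisible; see also \cite{Ha,IK}. A general theory behind results of this kind was started by Thorin \cite{T1,T2}. It deals with the class $\TT(\R_+)$ of weak limits of sums of independent gamma variables, and with its two-sided version $\TT(\R)$. All laws in these classes are self-decomposable, and in particular infinitely divisible. The central theorem, due in its general form to Bondesson \cite{B1,B2}, states that every hyperbolically completely monotone (HCM) probability density belongs to $\TT(\R_+)$. The HCM functions are the pointwise limits of the functions
\[
Cx^{c}\prod_{l=1}^m(x+y_l)^{-\mu_l},\qquad C,y_l,\mu_l>0,\quad c\in\R,
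\]
on $]0,\infty[$. They include the gamma, inverse gamma, generalized inverse Gaussian, $F$, and lognormal densities.

In this paper we transfer these theorems to systems of $N$ particles with logarithmic repulsion. Let $k=\beta/2>0$. The \emph{ensemble with weight $g$} on an interval $I$ is the random vector $(X_1,\dots,X_N)$ with density proportional to
\begin{equation}\label{ensemble}
w_k(x)\prod_{j=1}^N g(x_j),\qquad w_k(x):=\prod_{i<j}|x_i-x_j|^{2k},\qquad x\in I^N,
\end{equation}
provided that this function is integrable. We call $X_1+\dots+X_N$ its \emph{trace}.

Our starting point is the paper \cite{V} of Voit, who studies $\beta$-Cauchy ensembles of types A and B which are obtained from Bessel processes by subordination. In type A their center of gravity is Cauchy distributed by construction \cite[Lemma~3.6]{V}. He distinguishes them from the \emph{Hua--Pickrell ensembles} \cite{AGS,AV,BO,N}, which have the form \eqref{ensemble} with $I=\R$ and the weights
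\begin{equation}\label{hp-weight}
\big(1+x^2\big)^{-k(N-1)-1-s}\,\ee^{2b\arctan x},\qquad s>-1/2,\quad b\in\R.
\end{equation}
No subordinator enters this definition. We show that there nevertheless is one behind the center of gravity when $b=0$.

We prove the following for all $N\ge1$ and $k>0$. Let $\xi_1,\dots,\xi_N$ be i.i.d.\ with law in $\TT(\R_+)$ and independent of the ensemble. The choice $\xi_j=1$ is allowed and gives the trace.
\begin{enumerate}\itemsep=0pt
\item[(A)] For each Hua--Pickrell ensemble, the law of $\sum_j\xi_jX_j$ belongs to $\TT(\R)$. For $b=0$ it is the law at time one of a subordinated Brownian motion (Theorem~\ref{main-a}).
\item[(B)] For each ensemble on $]0,\infty[$ with an HCM weight, the law of $\sum_j\xi_jX_j$ belongs to $\TT(\R_+)$ (Theorem~\ref{main-b}). More generally, if $f$ and $g$ are HCM, then so is
\[
r\longmapsto\int_{]0,\infty[^N}w_k(x)\prod_{j=1}^Nf(rx_j)g(x_j)\dd x,
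\]
whenever this function is finite (Theorem~\ref{hcm-b}).
\end{enumerate}
Statement (A) passes to the limits of the normalized traces for $N\to\infty$. These limits describe the joint moments of the characteristic polynomials of circular ensembles and their derivatives \cite{AGS,AKW}. For $\beta=2$ we obtain as a by-product that the Painlev\'e transcendents of \cite{ABGS} have no poles in a half plane. For real and complex matrices we also treat $\tr(A\mathbf X)$ for all positive semidefinite $A$, where $\mathbf X$ is a Hua--Pickrell or an inverse Wishart matrix.

The trace is normal for Hermite ensembles, gamma for Laguerre ensembles, and Cauchy for \eqref{hp-weight} with $s=b=0$. Beyond such explicit cases we are not aware of earlier results on its infinite divisibility for $N\ge2$. For $\beta=2$ and $b=0$, the matrix Bougerol identity of Assiotis \cite{As} exhibits the Hua--Pickrell trace as a variance mixture of normal laws. The additional information in (A) is that the mixing law comes from a L\'evy process.

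The proofs are motivated by the freezing regime $k\to\infty$ of \cite{AV,V,VW}. There the particles sit at the zeros of a classical orthogonal polynomial and satisfy the equilibrium equations of Stieltjes. For finite $k$ we multiply a classical weight by factors $(x+y_l)^{-\mu_l}$ with complex $y_l$, and we average the characteristic polynomial. The zeros of this average still satisfy the equilibrium equations, up to a term which contains their derivatives with respect to the $y_l$. This term has a definite sign at the moment when a zero first reaches the boundary of a suitable half plane or sector, and this shows that the boundary is never reached. The underlying integration by parts goes back to Aomoto \cite{Ao} and Kaneko \cite{K}. The passage from zeros to logarithmic derivatives is in the spirit of the convolution lemma of Ruscheweyh and Sheil-Small \cite{RS}.

The paper is arranged as follows. Section~\ref{sec2} collects facts on the Thorin classes and the lemmas which are common to both cases. Sections~\ref{sec3} and~\ref{sec4} treat the line and the half line, which correspond to the root systems $A_{N-1}$ and $B_N$. Section~\ref{sec4} also contains a converse of (B). The matrix cases are discussed in Section~\ref{sec5}.

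All our results concern scalar functionals. We make no assertion on the infinite divisibility of the ensembles themselves, and in general we do not compute the L\'evy measures explicitly.

\section{Thorin classes and averaged characteristic polynomials}\label{sec2}

We begin with some definitions from \cite[Chapters~3 and~7]{B2}. The class $\TT(\R_+)$ of \emph{generalized gamma convolutions} is the weak closure of the set of laws with Laplace transforms
\begin{equation}\label{finite-gamma}
\prod_{l=1}^m(1+c_l\lambda)^{-\mu_l},\qquad c_l,\mu_l>0.
\end{equation}
Its Laplace transforms are the functions $\exp\big({-}c\lambda-\int\ln(1+\lambda/y)\dd U(y)\big)$, where $c\ge0$ and $U$ is a positive measure on $]0,\infty[$ for which the integral is finite. The class $\TT(\R)$ of \emph{extended generalized gamma convolutions} consists of the laws with characteristic functions
\begin{equation}\label{eggc}
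\varphi(t)=\exp\left(\ii\alpha t-\frac{ct^2}{2}-\int\left(\ln\Big(1-\frac{\ii t}{y}\Big)+\frac{\ii ty}{1+y^2}\right)\dd U(y)\right),
\end{equation}
where $\alpha\in\R$, $c\ge0$, and $U$ is a positive measure on $\R\setminus\{0\}$ with $\int\ln(1+y^{-2})\dd U(y)<\infty$. Both classes are closed under positive scalings and under weak convergence to probability measures. Their members are self-decomposable, and hence infinitely divisible and unimodal \cite[Sections~15 and~53]{Sa}. A \emph{Thorin subordinator} is an increasing L\'evy process $(T_t)_{t\ge0}$ for which the law of $T_1$ is in $\TT(\R_+)$.

We use the following standard criterion.

\begin{Lemma}\label{criterion}
A law on $\R$ with characteristic function $\varphi$ belongs to $\TT(\R)$ if and only if $\varphi|_{]0,\infty[}$ extends to a holomorphic function without zeros on $\{\Re t>0\}$ with $\Re(\varphi'/\varphi)\le0$. A symmetric law in $\TT(\R)$ is the law of $B_{T_1}$ for a Brownian motion $B$ and an independent Thorin subordinator $T$.
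\end{Lemma}

\begin{proof}
Formula \eqref{eggc} defines such an extension, and
\begin{equation}\label{herglotz}
-\frac{\varphi'(t)}{\varphi(t)}=-\ii\alpha+ct+\int\left(\frac1{t+\ii y}+\frac{\ii y}{1+y^2}\right)\dd U(y).
\end{equation}
Conversely, given the extension, the Herglotz representation yields \eqref{herglotz} with a positive measure $U$ on $\R$. Integrating the real part over $]0,1]$, we get
\[
c+\int\ln\big(1+y^{-2}\big)\dd U(y)=-2\ln|\varphi(1)|<\infty.
\]
In particular $U(\{0\})=0$. Integration of \eqref{herglotz} now gives \eqref{eggc} for $t>0$, and conjugation gives it for $t<0$. In the symmetric case we have $\varphi(t)=|\varphi(t)|=L(t^2/2)$, where
\[
L(\lambda)=\exp\left(-c\lambda-\frac12\int\ln\big(1+2\lambda/y^2\big)\dd U(y)\right)
\]
is the Laplace transform of a law in $\TT(\R_+)$.
\end{proof}

A function $f\colon]0,\infty[\to]0,\infty[$ is \emph{HCM} if, for each $u>0$, $f(uv)f(u/v)$ is a completely monotone function of $v+1/v$. The following facts are taken from \cite[Chapters~5 and~6]{B2}. The equivalence of (b) and (c) is the Nevanlinna representation of $-rf'(r)/f(r)$.

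\begin{Lemma}\label{hcm-facts}\quad
\begin{enumerate}\itemsep=0pt
\item[$(1)$] For a positive function $f$ on $]0,\infty[$ the following are equivalent:
\begin{enumerate}\itemsep=0pt
\item[{\rm(a)}] $f$ is HCM;
\item[{\rm(b)}] $f(x)=Cx^cL_1(x)L_2(1/x)$ with $C>0$, $c\in\R$, and Laplace transforms $L_1$, $L_2$ of laws in $\TT(\R_+)$;
\item[{\rm(c)}] $f$ extends to a holomorphic function without zeros on $\C\setminus{]{-}\infty,0]}$ such that $\Im(rf'(r)/f(r))\le0$ for $\Im r>0$.
\end{enumerate}
\item[$(2)$] The HCM class is closed under products, positive powers, the substitutions $x\mapsto1/x$ and $x\mapsto cx$ for $c>0$, and pointwise limits with values in $]0,\infty[$.
\item[$(3)$] A law on $[0,\infty[$ belongs to $\TT(\R_+)$ if and only if its Laplace transform is HCM.
\end{enumerate}
\end{Lemma}

We next introduce the polynomials on which our proofs are based. Fix $N\ge1$, $k>0$, and $\mu_1,\dots,\mu_m>0$. Put $M:=\sum_l\mu_l$ and $\HH:=\{z\in\C\colon\Im z>0\}$. We consider a weight $\omega$ on an interval $I$, polynomials $\sigma$, $\tau$ with $(\sigma\omega)'=\tau\omega$, and parameters $y=(y_1,\dots,y_m)$ in the following two cases.
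\begin{enumerate}
\item[] \emph{Case A.} $I=\R$, $\omega$ is the weight \eqref{hp-weight}, $\sigma(x)=1+x^2$, and $\tau(x)=2b-2(k(N-1)+s)x$. Here we assume $y\in\HH^m$ and $M\ge2$.
\item[] \emph{Case B.} $I={]0,\infty[}$, $\omega(x)=x^{a-1}\ee^{-x}$ with $a>0$, $\sigma(x)=x$, and $\tau(x)=a-x$. Here we assume $y\in(\C\setminus{]{-}\infty,0]})^m$, and $m=0$ is allowed.
\end{enumerate}
Using principal branches, we define on $I^N$ the complex measure
\[
{\rm d}\nu_y(x):=w_k(x)\prod_{j=1}^N\Big(\omega(x_j)\prod_{l=1}^m(x_j+y_l)^{-\mu_l}\Big)\dd x,
\]
and we put
\[
Q(z,y):=\int\prod_{j=1}^N(z-x_j)\dd\nu_y(x),\qquad Z(y):=\nu_y\big(I^N\big),\qquad \widehat Z(y):=Z(y)\prod_{l=1}^my_l^{N\mu_l}.
\]
Thus $Z$ is the coefficient of $z^N$ in $Q$, and $\widehat Z$ is obtained from $Z$ by writing $(1+x_j/y_l)^{-\mu_l}$ in place of $(x_j+y_l)^{-\mu_l}$. These integrals converge and are holomorphic in $y$. In Case B this is clear. In Case A we substitute $x_j=\cot(\theta_j/2)$ and put
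\[
d_{ij}:=|\sin((\theta_i-\theta_j)/2)|=|x_i-x_j|(\sigma(x_i)\sigma(x_j))^{-1/2}.
\]
As $s+M/2\ge1/2$, we then have, locally uniformly in $y$,
\begin{equation}\label{bound}
|{\rm d}\nu_y|\le C\prod_{i<j}d_{ij}^{2k}\prod_{j}\sigma(x_j)^{-1/2}\dd\theta.
\end{equation}
We denote derivatives in $z$ by primes and write $\partial_l:=\partial/\partial y_l$.

\begin{Lemma}\label{equation}
In both cases the following holds.
\begin{enumerate}\itemsep=0pt
\item[$(1)$] With $\sigma_2:=\sigma''/2$ and $\gamma:=N\big(\sigma_2(M-k(N-1))-\tau'\big)$,
\begin{equation}\label{pde}
-\sum_{l=1}^m\frac{\sigma(-y_l)}{z+y_l}\,\partial_lQ=k\sigma(z)Q''+\left(\tau(z)-\sigma(z)\sum_{l=1}^m\frac{\mu_l}{z+y_l}\right)Q'+\gamma Q.
\end{equation}
\item[$(2)$] Let $Q_l$ be the polynomial $Q$ with $\mu_l$ replaced by $\mu_l+1$. If $Z(y)\ne0$, and if $Q_l(\cdot,y)$ has degree $N$ and the zeros $z_{l,1},\dots,z_{l,N}$, then
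\begin{equation}\label{log-derivative}
\frac{y_l\,\partial_l\widehat Z(y)}{\widehat Z(y)}=\mu_l\sum_{j=1}^N\frac{z_{l,j}}{z_{l,j}+y_l}.
\end{equation}
\end{enumerate}
\end{Lemma}

\begin{proof}
Put $p:=\prod_j(z-x_j)$ and $p_j:=p/(z-x_j)$. The product of $\sigma(x_j)p_j$ with the density of $\nu_y$ is locally absolutely continuous in $x_j$ and vanishes at the ends of $I$. As $p_j$ does not depend on $x_j$, integration of the derivative of this product and summation over $j$ give
\begin{equation}\label{parts}
0=\int\sum_jp_j\Bigg(\tau(x_j)-\sum_l\frac{\mu_l\sigma(x_j)}{x_j+y_l}+2k\sum_{i\colon i\ne j}\frac{\sigma(x_j)}{x_j-x_i}\Bigg)\dd\nu_y(x).
\end{equation}
All terms are integrable because $2k-1>-1$. In Case A this follows from \eqref{bound} and $\sigma(x_j)/|x_j-x_i|\le\sigma(x_j)^{1/2}/d_{ij}$. We now use the identities
\begin{gather*}
\sum_jp_j\tau(x_j)=\tau(z)p'-N\tau'p,\\
\sum_j\frac{p_j\sigma(x_j)}{x_j+y_l}=\frac{\sigma(z)}{z+y_l}p'-N\sigma_2p+\frac{\sigma(-y_l)}{z+y_l}\sum_j\frac{p}{x_j+y_l},\\
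2\sum_{i\ne j}\frac{p_j\sigma(x_j)}{x_j-x_i}=\sigma(z)p''-N(N-1)\sigma_2p.
\end{gather*}
The second one holds since $\sigma(x)/(x+y_l)=\sigma_2x+{\rm const}+\sigma(-y_l)/(x+y_l)$. The third one follows by pairing the terms $(i,j)$ and $(j,i)$, since the linear interpolant of $\sigma$ at $x_i$, $x_j$ has the value $\sigma(z)-\sigma_2(z-x_i)(z-x_j)$ at $z$. Together with $\partial_lQ=-\mu_l\int\sum_jp/(x_j+y_l)\dd\nu_y$, these identities turn \eqref{parts} into \eqref{pde}.

For part (2) we observe that
\[
Q_l(-y_l,y)=(-1)^NZ(y),\qquad Q_l'(-y_l,y)=(-1)^{N-1}\int\sum_j\frac{1}{x_j+y_l}\dd\nu_y=\frac{(-1)^N}{\mu_l}\partial_lZ(y).
\]
Hence $\partial_lZ/Z=-\mu_l\sum_j(z_{l,j}+y_l)^{-1}$, which is equivalent to \eqref{log-derivative}.
\end{proof}

The next lemma describes how a possibly multiple zero can move into a half plane.

\begin{Lemma}\label{perturbation}
Let $P_\varepsilon$ be polynomials of degree $N$ whose coefficients are holomorphic in $\varepsilon$ near~$0$. Let $\zeta$ be a zero of $P_0$ of multiplicity $n$, let $u\in\C\setminus\{0\}$, and put $w:=(z-\zeta)/u$. Assume that for all small $\varepsilon\ge0$ the zeros of $P_\varepsilon$ lie in the half plane $\Im w\ge0$. Then, for $w\to0$,
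\[
\frac{\partial_\varepsilon P_\varepsilon(z)}{P_\varepsilon(z)}\bigg|_{\varepsilon=0}=-\frac{A}{w^2}-\frac{B}{w}+O(1)\qquad\text{with}\quad A\ge0,\quad\Im B\ge0,
\]
where $A=0$ for $n=1$.
\end{Lemma}

\begin{proof}
Near $(\varepsilon,w)=(0,0)$, $P_\varepsilon$ is the product of a holomorphic function without zeros and a polynomial
\[
\prod_{j=1}^n(w-w_j)=w^n-e_1w^{n-1}+e_2w^{n-2}-\cdots,
\]
where the $e_r$ are holomorphic in $\varepsilon$ and vanish at $0$. We put $e_2:=0$ for $n=1$. For $\varepsilon\downarrow0$ we have $0\le\Im w_j\le\Im e_1=O(\varepsilon)$. Since $\sum_jw_j^2=e_1^2-2e_2=O(\varepsilon)$, it follows that $w_j=O(\varepsilon^{1/2})$. Therefore $e_r'(0)=0$ for $r\ge3$, and $-2e_2=\sum_j(\Re w_j)^2+O(\varepsilon^{3/2})$. The claim follows with $A:=-e_2'(0)$ and $B:=e_1'(0)$.
\end{proof}

We combine the last two lemmas. Let $\mathbf e_1,\dots,\mathbf e_m$ be the unit vectors of $\C^m$.

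\begin{Lemma}\label{boundary}
In Case A or B, let $Z(y)\ne0$, and let $\zeta$ be a zero of $Q(\cdot,y)$ with $\sigma(\zeta)\ne0$ and $\zeta\ne-y_l$ for all $l$. Let $u\in\C\setminus\{0\}$ and
\begin{equation}\label{directions}
v_l:=-\frac{u^2\sigma(-y_l)}{\sigma(\zeta)(\zeta+y_l)},\qquad l=1,\dots,m,
\end{equation}
where $m\ge1$. Assume that for each $l$ and all small $\varepsilon\ge0$, the zeros of $Q(\cdot,y+\varepsilon v_l\mathbf e_l)$ lie in the half plane $\Im((z-\zeta)/u)\ge0$. Then
\begin{equation}\label{sign}
\Im\left(u\frac{\tau(\zeta)}{\sigma(\zeta)}-\sum_{l=1}^m\frac{\mu_lu}{\zeta+y_l}\right)\le0.
\end{equation}
\end{Lemma}

\begin{proof}
Let $n$ be the multiplicity of $\zeta$, and put $w:=(z-\zeta)/u$. We multiply \eqref{pde} by $u^2/(\sigma(z)Q)$. By Lemma~\ref{perturbation}, the left-hand side becomes
\[
\sum_l(1+O(w))\frac{v_l\,\partial_lQ}{Q}=\sum_l(1+O(w))\left(-\frac{A_l}{w^2}-\frac{B_l}{w}+O(1)\right)
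\]
with $A_l\ge0$ and $\Im B_l\ge0$. The coefficients of $w^{-2}$ on both sides give $kn(n-1)=-\sum_lA_l$. Hence $n=1$, and all $A_l$ vanish. Let $z_2,\dots,z_N$ be the other zeros. The coefficients of $w^{-1}$ now give
\begin{equation}\label{equilibrium}
2k\sum_{j=2}^N\frac{u}{\zeta-z_j}+u\frac{\tau(\zeta)}{\sigma(\zeta)}-\sum_l\frac{\mu_lu}{\zeta+y_l}=-\sum_lB_l.
\end{equation}
As $\Im((z_j-\zeta)/u)\ge0$, we have $\Im(u/(\zeta-z_j))\ge0$, and \eqref{sign} follows.
\end{proof}

Without its right-hand side, \eqref{equilibrium} is an equilibrium equation of the type which characterizes the frozen configurations in \cite[Lemmas~3.1 and~4.1]{V}.

\section{Infinite divisibility for the root system $A_{N-1}$}\label{sec3}

In this section we study the Hua--Pickrell ensembles, and $Q$ refers to Case A. Under the substitution $x_j=\cot(\theta_j/2)$, the ensemble with $b=0$ has a density proportional to
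\begin{equation}\label{circular}
\prod_{i<j}\big|\ee^{\ii\theta_i}-\ee^{\ii\theta_j}\big|^{2k}\prod_j\big|1-\ee^{\ii\theta_j}\big|^{2s}.
\end{equation}
We first look at a case where everything is explicit.

\begin{Example}\label{cauchy-example}
Let $s=b=0$. Then \eqref{circular} is invariant under rotations. The mean value property thus shows that $\E\prod_jh(X_j)=h(\ii)^N$ for each bounded continuous function $h$ on $\HH\cup\R$ which is holomorphic on $\HH$. For $h(x)=\ee^{\ii tx}$, $t>0$, we see that $(X_1+\dots+X_N)/N$ is standard Cauchy distributed. For $h(x)=(z-x)\prod_l(x+y_l)^{-\mu_l}$ we see that $Q(z,y)$ is a nonzero multiple of $(z-\ii)^N$.
\end{Example}

For general parameters the zeros depend on $y$, but they stay in the upper half plane.

\begin{Theorem}\label{zeros-a}
Let $N\ge1$, $k>0$, $s>-1/2$, $b\in\R$, and $M\ge2$. For each $y\in\HH^m$, the polynomial $Q(\cdot,y)$ has degree $N$, and all its zeros lie in $\HH$.
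\end{Theorem}

We call a choice of the parameters \emph{good} if the assertion holds for it, and \emph{bad} otherwise. Being good is an open condition. The proof has two steps. We first treat the point $(\ii,\dots,\ii)$, and then exhaust $\HH^m$ by polydiscs around it.

\begin{proof}
\emph{Step 1.} Let $y_1=\dots=y_m=\ii$. Then $Q$ depends on the $\mu_l$ only through $M$, and it is continuous in $M\ge2$. Up to a nonzero constant, $\omega(x)(x+\ii)^{-M}$ equals $(1+\ii x)^{-\alpha_1}(1-\ii x)^{-\alpha_2}$ with
\[
\alpha_1=k(N-1)+1+s+\ii b,\qquad\alpha_2=\overline{\alpha_1}+M.
\]
By the Cauchy form of the Selberg integral \cite[Section~1]{FW}, $Z$ is a nonzero multiple of
\[
\prod_{j=0}^{N-1}\frac{\Gamma(\alpha_1+\alpha_2-1-(N+j-1)k)}{\Gamma(\alpha_1-jk)\Gamma(\alpha_2-jk)}.
\]
All arguments have positive real parts, and so $Z\ne0$.

Since $\sigma(-\ii)=0$, equation \eqref{pde} takes the form
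\[
(z-\ii)Q'-NQ=\frac1M\Big(k\sigma Q''+\tau Q'-N\big(k(N-1)+\tau'\big)Q\Big).
\]
We divide $Q$ by the Euclidean norm of its coefficient vector. For $M\to\infty$, each limit point $P$ then satisfies $(z-\ii)P'=NP$ and is thus a nonzero multiple of $(z-\ii)^N$. Hence all large $M$ are good.

If some $M\ge2$ were bad, there would be a largest bad value. For this value, all zeros lie in $\HH\cup\R$, and some zero $\zeta$ is real. Lemma~\ref{boundary} applies with $u=1$ and $v_l=0$. It gives $\Im(-M/(\zeta+\ii))\le0$, which is false.

\emph{Step 2.} Now fix the $\mu_l$. We use the coordinates $q_l:=(y_l-\ii)/(y_l+\ii)$ in the unit disc and put $\rho(y):=\max_l|q_l|$. Assume that there is a bad point. By compactness there then is a bad point $y^*$ for which $\rho$ is minimal, and $\rho^*:=\rho(y^*)>0$ by Step~1.

We claim that $Z(y^*)\ne0$. At a good point with zeros $z_1,\dots,z_N$ we expand \eqref{pde} at $z=\infty$, where $\sigma(z)/(z+y_l)=z-y_l+O(1/z)$. The coefficients of $z^{N-1}$ give
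\begin{equation}\label{ward-a}
\sum_l\big(1+y_l^2\big)\frac{\partial_lZ}{Z}=(2s+M)\sum_jz_j-N\Big(2b+\sum_l\mu_ly_l\Big).
\end{equation}
Let $y(r)$ be the point with the coordinates $rq_1^*,\dots,rq_m^*$. It is good for $0\le r<1$. We have $(1+y_l^2)\partial_l=2\ii q_l\,\partial/\partial q_l$ and $2s+M>0$. Hence the imaginary part of \eqref{ward-a} shows that
\[
2r\frac{\rm d}{{\rm d}r}\ln|Z(y(r))|\ge-N\sum_l\mu_l\Im y_l(r).
\]
The right-hand side is bounded for $r\in[1/2,1]$. Therefore $|Z(y(r))|$ stays away from $0$ for $r\uparrow1$, as claimed.

It follows that $Q(\cdot,y)$ has degree $N$ for $y$ near $y^*$. If in addition $\rho(y)\le\rho^*$, then $y$ is a limit of good points, and so all zeros lie in $\HH\cup\R$. As $y^*$ is bad, $Q(\cdot,y^*)$ has a real zero $\zeta$.

We apply Lemma~\ref{boundary} at $y^*$ with $u=1$. If $y_l^*=\ii$, then $v_l=0$. Otherwise, the derivative of $\ln|q_l|$ in the direction $v_l$ is
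\[
\Re\frac{2\ii v_l}{1+(y_l^*)^2}=\frac{2}{1+\zeta^2}\Im\frac1{\zeta+y_l^*}<0.
\]
In both cases $\rho(y^*+\varepsilon v_l\mathbf e_l)\le\rho^*$ for small $\varepsilon\ge0$, so that the assumption of the lemma is satisfied. As $\tau(\zeta)/\sigma(\zeta)$ is real, \eqref{sign} now reads
\[
\sum_l\frac{\mu_l\Im y_l^*}{|\zeta+y_l^*|^2}\le0.
\]
This contradiction completes the proof.
\end{proof}

We now come to the main result of this section.

\begin{Theorem}\label{main-a}
Let $(X_1,\dots,X_N)$ be a Hua--Pickrell ensemble with $N\ge1$, $k>0$, $s>-1/2$, and $b\in\R$. Let $\xi_1,\dots,\xi_N$ be i.i.d.\ with law in $\TT(\R_+)$ and independent of the ensemble. Then the law of $\sum_j\xi_jX_j$ belongs to $\TT(\R)$. For $b=0$ it is the law of $B_{T_1}$ for a Brownian motion $B$ and an independent Thorin subordinator $T$.

In particular, the trace $X_1+\dots+X_N$ is self-decomposable and infinitely divisible.
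\end{Theorem}

\begin{proof}
The laws \eqref{finite-gamma} with $M=\sum_l\mu_l\ge2$ are weakly dense in $\TT(\R_+)$, since we may add a factor $(1+\lambda/n)^{-2}$ and let $n\to\infty$. As $\TT(\R)$ is weakly closed, we may assume that the $\xi_j$ have such a law. Conditioning on the ensemble, we find that the characteristic function of $\sum_j\xi_jX_j$ is given for $t>0$ by
\[
\varphi(t)=\E\prod_{j=1}^N\prod_{l=1}^m(1-\ii c_ltX_j)^{-\mu_l}=C\,\widehat Z(y),\qquad y_l:=\frac{\ii}{c_lt},
\]
with a constant $C>0$. For $\Re t>0$ we have $y\in\HH^m$. By Theorem~\ref{zeros-a}, this formula thus extends $\varphi$ to a holomorphic function without zeros on the right half plane.

Theorem~\ref{zeros-a} also applies to the polynomials $Q_l$ of Lemma~\ref{equation}(2), so that all $z_{l,j}$ lie in $\HH$. By \eqref{log-derivative},
\[
-\frac{\varphi'(t)}{\varphi(t)}=\frac1t\sum_{l,j}\frac{\mu_lz_{l,j}}{z_{l,j}+y_l}=\sum_{l,j}\frac{\mu_l}{t+\ii/(c_lz_{l,j})}.
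\]
As $\Re(\ii/z)>0$ for $z\in\HH$, each term has a positive real part. The theorem now follows from Lemma~\ref{criterion}, since the law is symmetric for $b=0$. For the last statement we take $\xi_j=1$.
\end{proof}

For fixed $k>0$, $s>-1/2$, and $b\in\R$, the centers of gravity $(X_1+\dots+X_N)/N$ converge in distribution for $N\to\infty$; see \cite[Proposition~3.7 and Lemma~3.10]{AGS}, and \cite{BO} for $k=1$. The limit is denoted by $\mathsf X_\beta(s+\ii b)$ in \cite{AGS}. Its absolute moments give the leading order of the joint moments studied in \cite{AGS,AKW}. Since $\TT(\R)$ is weakly closed, Theorem~\ref{main-a} and Lemma~\ref{criterion} imply:

\begin{Corollary}\label{limit-a}
For $\beta>0$, $s>-1/2$, and $b\in\R$, the law of $\mathsf X_\beta(s+\ii b)$ belongs to $\TT(\R)$. It is thus self-decomposable and unimodal, and its characteristic function extends from $]0,\infty[$ to a holomorphic function without zeros on $\{\Re t>0\}$. For $b=0$ it is the law at time one of a Brownian motion subordinated by a Thorin subordinator.
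\end{Corollary}

\begin{Remark}\quad
\begin{enumerate}\itemsep=0pt
\item[(1)] Let $b=0$, and let $T$ be the subordinator which belongs to the trace. If a Bessel process of type $A_{N-1}$ with start in $0$ is subordinated by $(T_t/N)_{t\ge0}$ as in \cite[Section~2]{V}, then the sum of its coordinates is a L\'evy process whose law at time one is that of the Hua--Pickrell trace. For $s=0$ this subordinated process is the Cauchy--Bessel process of \cite{V} up to scaling, by Example~\ref{cauchy-example}.
\item[(2)] Let $\beta=2$, $b=0$, and let $\varphi$ be the characteristic function of $\mathsf X_2(s)/2$. By \cite{ABGS}, $t\varphi'(t)/\varphi(t)$ solves a $\sigma$-Painlev\'e III$'$ equation for $t>0$. Corollary~\ref{limit-a} shows that, for each $s>-1/2$, this solution continues to $\{\Re t>0\}$ without poles.
\item[(3)] For $s=k$, \eqref{circular} describes a circular $\beta$-ensemble with $N+1$ particles as seen from one of them. The trace $\sum_j\cot(\theta_j/2)$ is then proportional to the force on this particle. Hence this force is infinitely divisible at each temperature.
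\item[(4)] Take $N=1$, $b=0$, and let $s\to\infty$, so that $\sqrt{2s}\,X_1$ tends to a standard normal variable. Theorem~\ref{main-a} and Lemma~\ref{criterion} then show that $\xi_1^2$ has its law in $\TT(\R_+)$ whenever $\xi_1$ has. This is the case of squares in a question on powers raised in \cite{B3}. We claim no priority for this or other consequences with $N=1$.
\end{enumerate}
\end{Remark}

\section{Infinite divisibility for the root system $B_N$}\label{sec4}

We now turn to ensembles on $]0,\infty[$. They are the ensembles of type $B_N$ with $k_2=k$ in the squared coordinates, where the multiplicity $k_1$ contributes a power of $x$ to the weight. In this section $Q$ refers to Case B. The half plane of Section~\ref{sec3} is replaced by a sector
\[
S:=\big\{r\ee^{\ii\theta}\colon r\ge0,\ \theta_-\le\theta\le\theta_+\big\},\qquad\theta_-<0<\theta_+,\quad\theta_+-\theta_-<\pi.
\]
This is a closed convex cone which contains no negative real number.

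\begin{Theorem}\label{zeros-b}
Let $N\ge1$, $k>0$, $a>0$, and $\mu_1,\dots,\mu_m>0$. For all $y_1,\dots,y_m\in S\setminus\{0\}$, the polynomial $Q(\cdot,y)$ has degree $N$, and all its zeros lie in the interior of $S$.
\end{Theorem}

\begin{proof}
We again call $y$ good if the assertion holds, and bad otherwise. Choose an $\R$-linear map $\ell\colon\C\to\R$ which is positive on $S\setminus\{0\}$. Since $\ell$ is comparable with the modulus on $S$, we have $|1+x/y_l|\ge c>0$ for all $x>0$ and $y_l\in S\setminus\{0\}$. By dominated convergence, $Q(\cdot,y)\prod_ly_l^{N\mu_l}$ therefore extends continuously to points with some coordinates $y_l=\infty$, where the corresponding factors $(1+x_j/y_l)^{-\mu_l}$ are omitted. We admit such points. The good points then form a relatively open set.

The point $(\infty,\dots,\infty)$ corresponds to $m=0$. Here $Z>0$, and \eqref{pde} reads
\[
kzQ''+(a-z)Q'+NQ=0.
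\]
Thus $Q$ is a multiple of the Laguerre polynomial $L_N^{(a/k-1)}(z/k)$, whose zeros are positive \cite[Chapter~5]{Sz}. So this point is good.

Assume that there is a bad point. Put $\delta(y):=\min_l\ell(y_l)$ with $\ell(\infty):=\infty$. The sets $\{\delta\ge\delta_0\}$ with $\delta_0>0$ are compact. Hence there is a bad point $y^*$ for which $\delta$ is maximal, and $\delta^*:=\delta(y^*)$ is finite. We discard the infinite coordinates of $y^*$, and may thus assume that all its coordinates are finite. All points with $\delta(y)>\delta^*$ are good. In particular, $ry^*$ is good for $r>1$.

We first show that $Z(y^*)\ne0$. Let $z_1(r),\dots,z_N(r)$ be the zeros of $Q(\cdot,ry^*)$ for $r>1$. The coefficients of $z^{N-1}$ in the expansion of \eqref{pde} at $z=\infty$ give
\[
\frac{r}{Z(ry^*)}\frac{\rm d}{{\rm d}r}Z(ry^*)=kN(N-1)+N(a-M)-\sum_jz_j(r).
\]
If the holomorphic function $r\mapsto Z(ry^*)$ had a zero of order $n\ge1$ at $r=1$, then $(r-1)\sum_jz_j(r)$ would tend to $-n$ for $r\downarrow1$. This is impossible, as these numbers lie in $S$.

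As in the proof of Theorem~\ref{zeros-a} we conclude that all zeros lie in $S$ for those $y\in S^m$ near $y^*$ which satisfy $\delta(y)\ge\delta^*$. In particular,
\begin{equation}\label{admissible}
\text{the zeros of $Q(\cdot,y^*+\varepsilon v\mathbf e_l)$ lie in $S$ for all $l$, all $v\in S$, and small $\varepsilon\ge0$.}
\end{equation}
Since $y^*$ is bad, $Q(\cdot,y^*)$ has a zero $\zeta$ on the boundary of $S$.

Suppose that $\zeta\ne0$. By complex conjugation we may assume $\arg\zeta=\theta_-$. Then $S$ lies in the half plane $\Im((z-\zeta)/\zeta)\ge0$. For $u=\zeta$, the directions \eqref{directions} are
\[
v_l=\big(1/\zeta+1/y_l^*\big)^{-1}.
\]
They lie in $S$, because inversion exchanges the nonzero points of $S$ with those of the conjugate sector, which is also a convex cone. By \eqref{admissible}, Lemma~\ref{boundary} applies and gives
\[
\Im\left(a-\zeta-\sum_l\frac{\mu_l}{1+y_l^*/\zeta}\right)\le0.
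\]
But $\Im\zeta<0$ and $\Im(y_l^*/\zeta)\ge0$, so that the left-hand side is positive.

It remains to exclude that $\zeta=0$ is a zero, say of multiplicity $n$. The sector $S$ is the intersection of the half planes $\Im(z/u_\pm)\ge0$ with $u_-:=\ee^{\ii\theta_-}$ and $u_+:=-\ee^{\ii\theta_+}$. We use \eqref{admissible} with $v=1$ and apply Lemma~\ref{perturbation} to both half planes. This shows that at $y^*$
\[
\frac{\partial_lQ}{Q}=-\frac{D_l}{z^2}-\frac{C_l}{z}+O(1)\qquad\text{with}\quad D_l/u_\pm^2\ge0,\quad\Im(C_l/u_\pm)\ge0.
\]
As $u_+^2/u_-^2$ is not a positive number, we get $D_l=0$. Moreover, $C_l\in S$. We now divide \eqref{pde} by $Q$ and compare the residues at $z=0$. This gives
\[
-\sum_lC_l=kn(n-1)+an>0,
\]
which contradicts $\sum_lC_l\in S$. Hence there is no bad point.
\end{proof}

For $N=1$, the next theorem is Bondesson's result that the HCM class is closed under multiplicative convolution \cite[Chapter~5]{B2}.

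\begin{Theorem}\label{hcm-b}
Let $N\ge1$ and $k>0$. Let $f$ and $g$ be HCM functions such that
\[
H(r):=\int_{]0,\infty[^N}w_k(x)\prod_{j=1}^Nf(rx_j)g(x_j)\dd x
\]
is finite for all $r>0$. Then $H$ is HCM. In particular, $H$ extends to a holomorphic function without zeros on $\C\setminus{]{-}\infty,0]}$.
\end{Theorem}

\begin{proof}
We first assume that, up to positive constants,
\begin{equation}\label{elementary}
f(x)=x^{c}\prod_{l\le m'}(1+x/\eta_l)^{-\mu_l},\qquad g(x)=x^{c'}\ee^{-\lambda x}\prod_{m'<l\le m}(1+x/\eta_l)^{-\mu_l},
\end{equation}
with $\lambda,\eta_l,\mu_l>0$ and $a:=c+c'+1>0$. After rescaling $x$ we may take $\lambda=1$. Then
\[
H(r)=Cr^{Nc}\,\widehat Z(\eta_1/r,\dots,\eta_{m'}/r,\eta_{m'+1},\dots,\eta_m),
\]
which is holomorphic on $\C\setminus{]{-}\infty,0]}$. Let $\Im r>0$. All arguments of $\widehat Z$ lie in the cone $S_r:=\{z\colon-\arg r\le\arg z\le0\}$. Theorem~\ref{zeros-b} applies to each slightly larger sector. Therefore $H(r)\ne0$, and the zeros $z_{l,j}$ from Lemma~\ref{equation}(2) lie in $S_r$. By \eqref{log-derivative},
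\[
\frac{rH'(r)}{H(r)}=Nc-\sum_{l\le m'}\mu_l\sum_{j=1}^N\frac{rz_{l,j}}{rz_{l,j}+\eta_l}.
\]
Since $\Im(rz_{l,j})\ge0$, the imaginary part of this expression is nonpositive. By conjugation, $H$ has no zeros in the lower half plane either. Thus $H$ is HCM by Lemma~\ref{hcm-facts}(1).

We now consider general $f$ and $g$. By monotone convergence and Lemma~\ref{hcm-facts}(2), it suffices to prove the claim with $g(x)\ee^{-\lambda x-\lambda/x}$, $\lambda>0$, in place of $g(x)$. We write $f$ and $g$ as in Lemma~\ref{hcm-facts}(1)(b) with exponents $c_f$ and $c_g$. We approximate the four Laplace transforms there pointwise by products \eqref{finite-gamma}, which are bounded by $1$. Moreover, we approximate $\ee^{-\lambda/x}$ by the decreasing sequence $(1+\lambda/(nx))^{-n}$, $n\ge n_0$, where $n_0+c_f+c_g>0$.

A factor $(1+d/x)^{-\mu}$ is a constant multiple of $x^\mu(1+x/d)^{-\mu}$. Hence the approximating functions $f_n$, $g_n$ have the form \eqref{elementary} with $a>0$. For fixed $r$,
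\[
f_n(rx)g_n(x)\le Cx^{n_0+c_f+c_g}\ee^{-\lambda x}
\]
with $C$ independent of $n$. Dominated convergence and Lemma~\ref{hcm-facts}(2) complete the proof.
\end{proof}

\begin{Theorem}\label{main-b}
Let $N\ge1$ and $k>0$, and let $(X_1,\dots,X_N)$ be an ensemble on $]0,\infty[$ with an HCM weight $g$. Let $\xi_1,\dots,\xi_N$ be i.i.d.\ with law in $\TT(\R_+)$ and independent of the ensemble. Then the laws of $\sum_j\xi_jX_j$ and $\sum_j\xi_j/X_j$ belong to $\TT(\R_+)$.

In particular, $\sum_jX_j$ and $\sum_j1/X_j$ are self-decomposable and infinitely divisible.
\end{Theorem}

\begin{proof}
The Laplace transform $f\le1$ of $\xi_1$ is HCM. The Laplace transform of $\sum_j\xi_jX_j$ is a constant multiple of the function $H$ in Theorem~\ref{hcm-b}. So the first claim follows from Lemma~\ref{hcm-facts}(3). The vector $(1/X_1,\dots,1/X_N)$ is the ensemble with the weight $x^{-2-2k(N-1)}g(1/x)$, which is again HCM.
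\end{proof}

The freezing limit $k_1\to\infty$ shows that the HCM condition cannot be weakened if all multiplicities $k_1$ are to be admitted.

\begin{Corollary}\label{converse}
Fix $N\ge1$ and $k>0$. Let $g$ be a bounded, continuous, positive function on $]0,\infty[$ with $\int_0^\infty x^ng(x)\dd x<\infty$ for all integers $n\ge0$. Then $g$ is HCM if and only if, for each integer $n\ge0$, the trace of the ensemble with weight $x^ng(x)$ has its law in $\TT(\R_+)$.
\end{Corollary}

\begin{proof}
One direction is contained in Theorem~\ref{main-b}. For the other one, let $L_n$ be the Laplace transforms of the traces. They are HCM. A rescaling shows that, with suitable constants $C_n>0$,
\[
C_nr^{N(n+1)+kN(N-1)}L_n(nr)=\int\prod_jg(x_j/r)\dd\pi_n(x),
\]
where $\pi_n$ is the probability measure with density proportional to $w_k(x)\prod_j(x_j\ee^{-x_j})^n$. As $x\ee^{-x}$ has its unique maximum at $1$, the $\pi_n$ tend weakly to the point measure in $(1,\dots,1)$. Therefore $g(1/r)^N$ is a pointwise limit of HCM functions, and $g$ is HCM by Lemma~\ref{hcm-facts}(2).
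\end{proof}

\begin{Example}\quad
\begin{enumerate}\itemsep=0pt
\item[(1)] The weights $x^{a-1}(1+x)^{-\mu}$ with $a>0$ and $\mu>a+2k(N-1)$ give the Jacobi prime ensembles, which are the type B counterparts of the Hua--Pickrell ensembles. Their traces are generalized gamma convolutions. The same holds for the weights $x^{c}\ee^{-x-t/x}$ and $x^c\ee^{-t(\ln x)^2}$ with $c\in\R$, $t>0$, and for $x^{a-1}\exp(-x^\alpha)$ with $a>0$, $0<\alpha\le1$.
\item[(2)] For each $\beta$-Laguerre ensemble, $\sum_j1/X_j$ is a generalized gamma convolution. By \cite{BFB}, the Wigner time delay of a chaotic cavity with ideal leads has such a law up to scaling.
\item[(3)] Let $k=1$, $f(x)=\ee^{-x}$, and $g(x)=x^{\nu-1}\ee^{-1/x}$ with $\nu\in\R$. By Heine's formula, $H(r)$ is the product of a constant, a power of $r$, and the Hankel determinant
\[
\det\big(K_{\nu+i+j}(z)\big)_{i,j=0}^{N-1},\qquad z=2\sqrt r,
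\]
of Macdonald functions. By Theorem~\ref{hcm-b}, this determinant has no zeros with $\Re z>0$. For $N=1$ this is classical.
\end{enumerate}
\end{Example}

\section{Linear functionals in the matrix cases}\label{sec5}

We finally consider real symmetric and complex Hermitian matrices, that is, $k=1/2$ and $k=1$. A \emph{Hua--Pickrell matrix} is a random matrix of this kind whose law is invariant under orthogonal or unitary conjugation, and whose eigenvalues form a Hua--Pickrell ensemble. The factors $\xi_j$ in our theorems allow us to pass from the trace to functionals which are not invariant.

\begin{Theorem}\label{matrices}
In the real or in the complex case, let $A$ be a positive semidefinite $N\times N$ matrix.
\begin{enumerate}\itemsep=0pt
\item[$(1)$] If $\mathbf X$ is an $N\times N$ Hua--Pickrell matrix with $s>-1/2$ and $b\in\R$, then the law of $\tr(A\mathbf X)$ belongs to $\TT(\R)$.
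\item[$(2)$] If $\mathbf W$ is a central $N\times N$ Wishart matrix with an integer number $n\ge N$ of degrees of freedom and a regular covariance matrix $\Sigma$, then the law of $\tr(A\mathbf W^{-1})$ belongs to $\TT(\R_+)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
In (2) we may assume that $\Sigma$ is the identity, after replacing $A$ by $\Sigma^{-1/2}A\Sigma^{-1/2}$. Let $\mathbf Y_N$ denote $\mathbf X$ or $\mathbf W^{-1}$. For $p\ge N$, let $\mathbf Y_p$ be a $p\times p$ Hua--Pickrell matrix with the same $s$ and $b$, or the inverse of a $p\times p$ standard Wishart matrix with $n+p-N$ degrees of freedom, respectively. The law of $\mathbf Y_p$ is invariant under conjugation, and its upper left $N\times N$ corner has the law of $\mathbf Y_N$. For Hua--Pickrell matrices see \cite[Lemma~3.10]{AGS} and \cite{BO,N}. For inverse Wishart matrices see \cite[Theorem~3.2.11]{M}, whose proof also covers the complex case.

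Let $G$ be a $p\times N$ matrix of independent standard real or complex normal variables which is independent of $\mathbf Y_p$. Let $\lambda_1,\dots,\lambda_p$ and $a_1,\dots,a_N$ be the eigenvalues of $\mathbf Y_p$ and $A$. The invariance of $G$ shows that
\[
\tr(AG^*\mathbf Y_pG)\overset{\rm d}=\sum_{j=1}^p\xi_j\lambda_j,\qquad\xi_j:=\sum_{l=1}^Na_l|G_{jl}|^2.
\]
The $\xi_j$ are i.i.d.\ with law in $\TT(\R_+)$. By Theorems~\ref{main-a} and~\ref{main-b}, the law of this sum belongs to $\TT(\R)$ or $\TT(\R_+)$, respectively.

On the other hand, write $G=U(G^*G)^{1/2}$ with an isometry $U$. Conditionally on $G$, the matrix $U^*\mathbf Y_pU$ has the law of $\mathbf Y_N$. As $G^*G/p$ tends to the identity in probability, $p^{-1}\tr(AG^*\mathbf Y_pG)$ tends to $\tr(A\mathbf Y_N)$ in distribution for $p\to\infty$. The theorem follows, since both classes are weakly closed.
\end{proof}

Our last result concerns the Lawley--Hotelling statistic from the multivariate analysis of variance; see \cite[Chapter~10]{M}. For $N=1$ it reduces to the known infinite divisibility of the $F$ distributions \cite{B2,IK}.

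\begin{Corollary}
Let $\mathbf V$ and $\mathbf W$ be independent central real $N\times N$ Wishart matrices with the same regular covariance matrix and with integer numbers $n'\ge1$ and $n\ge N$ of degrees of freedom. Then $\tr(\mathbf V\mathbf W^{-1})$ is a generalized gamma convolution, and in particular infinitely divisible.
\end{Corollary}

\begin{proof}
We may assume that the covariance matrix is the identity. Conditioning on $\mathbf W$, we see that $\tr(\mathbf V\mathbf W^{-1})$ has the law of $\sum_j\xi_j/X_j$. Here the $X_j$ are the eigenvalues of $\mathbf W$, which form a Laguerre ensemble, and the $\xi_j$ are independent $\chi^2_{n'}$-distributed variables. The claim thus follows from Theorem~\ref{main-b}.
\end{proof}

\begin{thebibliography}{99}\itemsep=0pt\small

\bibitem{Ao} Aomoto K., Jacobi polynomials associated with Selberg integrals, \emph{SIAM J. Math. Anal.} \textbf{18} (1987), 545--549.

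\bibitem{As} Assiotis T., A matrix Bougerol identity and the Hua--Pickrell measures, \emph{Electron. Commun. Probab.} \textbf{23} (2018), arXiv:1707.09915.

\bibitem{ABGS} Assiotis T., Bedert B., Gunes M.A., Soor A., On a distinguished family of random variables and Painlev\'e equations, \emph{Probab. Math. Phys.} \textbf{2} (2021), arXiv:2009.04760.

\bibitem{AGS} Assiotis T., Gunes M.A., Soor A., Convergence and an explicit formula for the joint moments of the circular Jacobi $\beta$-ensemble characteristic polynomial, \emph{Math. Phys. Anal. Geom.} \textbf{25} (2022), arXiv:2110.05406.

\bibitem{AKW} Assiotis T., Keating J.P., Warren J., On the joint moments of the characteristic polynomials of random unitary matrices, \emph{Int. Math. Res. Not.} (2022), 14564--14603.

\bibitem{AV} Auer M., Voit M., Hua--Pickrell diffusions and differential equations related with pseudo-Jacobi polynomials, arXiv:2602.14719.

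\bibitem{B1} Bondesson L., A general result on infinite divisibility, \emph{Ann. Probab.} \textbf{7} (1979), 965--979.

\bibitem{B2} Bondesson L., Generalized gamma convolutions and related classes of distributions and densities, \emph{Lecture Notes in Statistics}, Vol.~76, Springer, New York, 1992.

\bibitem{B3} Bondesson L., A class of probability distributions that is closed with respect to addition as well as multiplication of independent random variables, \emph{J. Theoret. Probab.} \textbf{28} (2015), 1063--1081.

\bibitem{BO} Borodin A., Olshanski G., Infinite random matrices and ergodic measures, \emph{Comm. Math. Phys.} \textbf{223} (2001), 87--123.

\bibitem{BFB} Brouwer P.W., Frahm K.M., Beenakker C.W.J., Quantum mechanical time-delay matrix in chaotic scattering, \emph{Phys. Rev. Lett.} \textbf{78} (1997), 4737--4740.

\bibitem{FW} Forrester P.J., Warnaar S.O., The importance of the Selberg integral, \emph{Bull. Amer. Math. Soc.} \textbf{45} (2008), 489--534, arXiv:0710.3981.

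\bibitem{G} Grosswald E., The Student $t$-distribution of any degree of freedom is infinitely divisible, \emph{Z.~Wahrsch. Verw. Gebiete} \textbf{36} (1976), 103--109.

\bibitem{Ha} Halgreen C., Self-decomposability of the generalized inverse Gaussian and hyperbolic distributions, \emph{Z.~Wahrsch. Verw. Gebiete} \textbf{47} (1979), 13--17.

\bibitem{IK} Ismail M.E.H., Kelker D.H., Special functions, Stieltjes transforms and infinite divisibility, \emph{SIAM J. Math. Anal.} \textbf{10} (1979), 884--901.

\bibitem{K} Kaneko J., Selberg integrals and hypergeometric functions associated with Jack polynomials, \emph{SIAM J. Math. Anal.} \textbf{24} (1993), 1086--1110.

\bibitem{M} Muirhead R.J., Aspects of multivariate statistical theory, Wiley, New York, 1982.

\bibitem{N} Neretin Yu.A., Hua-type integrals over unitary groups and over projective limits of unitary groups, \emph{Duke Math.~J.} \textbf{114} (2002), 239--266.

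\bibitem{RS} Ruscheweyh St., Sheil-Small T., Hadamard products of schlicht functions and the P\'olya--Schoenberg conjecture, \emph{Comment. Math. Helv.} \textbf{48} (1973), 119--135.

\bibitem{Sa} Sato K., L\'evy processes and infinitely divisible distributions, Cambridge University Press, Cambridge, 1999.

\bibitem{Sz} Szeg\H{o} G., Orthogonal polynomials, 4th ed., Amer. Math. Soc., Providence, RI, 1975.

\bibitem{T1} Thorin O., On the infinite divisibility of the lognormal distribution, \emph{Scand. Actuar.~J.} (1977), 121--148.

\bibitem{T2} Thorin O., An extension of the notion of a generalized $\Gamma$-convolution, \emph{Scand. Actuar.~J.} (1978), 141--149.

\bibitem{V} Voit M., Freezing limits for beta-Cauchy ensembles, \emph{SIGMA} \textbf{18} (2022), 069, arXiv:2205.08153.

\bibitem{VW} Voit M., Woerner J.H.C., The differential equations associated with Calogero--Moser--Sutherland particle models in the freezing regime, arXiv:1910.07888.

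\end{thebibliography}

\end{document}
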